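# Witness Functions for Approximate Span Liftings

Claude

*Autonomous unpublished manuscript*

### When Pointwise Witnesses Can Be Chosen Measurably

**Abstract.** Approximate span-liftings model differential privacy and its Rényi, zero-concentrated, and truncated concentrated relaxations over continuous distributions. In this model, a judgment is valid only if its witness distributions depend measurably on the input. We ask whether this requirement excludes judgments that have witnesses at every input. We answer for all four privacy notions, with outputs in locally compact Polish spaces carrying their Borel $\sigma$-algebras. If the postcondition is the *union* of a closed set and an open set, witnesses can always be chosen measurably. For an *intersection* this can fail, already for $x_1\le y_1\wedge\dots\wedge x_6\le y_6\wedge x_7<y_7$, using Borel kernels that are not among the usual sampling primitives. Indeed, the existence of a coupling on this relation is a complete analytic property of the marginals. For every $F_\sigma$ postcondition, an arbitrarily small increase of the privacy parameter restores measurability. For $G_\delta$ postconditions, no increase need suffice.

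## 1 Introduction

Many formal proofs of differential privacy (DP) [Dwork et al. 2006] compare two runs of a program through a *relational lifting*. In the 2-witness lifting of Barthe and Olmedo [2013], two output distributions are related if they are marginals of two nearby distributions on the postcondition. These distributions are the *witnesses*, and the bound on their divergence is the *grade*.

Sato et al. [2019] extended this method to continuous sampling, and to Rényi DP (RDP) [Mironov 2017], zero-concentrated DP (zCDP) [Bun and Steinke 2016], and truncated concentrated DP (tCDP) [Bun et al. 2018]. Their main obstacle was that witnesses chosen separately for each input may not form a measurable function, and then cannot be integrated in a sequential composition. Their *approximate span-liftings* therefore make a measurable *witness function* part of the definition of validity.

This raises a question about the model itself. If a judgment has witnesses at every input, must it have a witness function? If not, how much privacy does the extra requirement cost? Known Borel selection theorems for couplings cover closed relations [Leskelä 2010; Bogachev and Malofeev 2020]. Assertions, however, contain negations and strict inequalities, and witnesses must also meet a divergence bound.

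After reviewing the setting (Section 2) and the tools we use (Section 3), we give the following results. They hold for DP, RDP, zCDP, and tCDP, over locally compact Polish output spaces.

- We give a Borel procedure that builds couplings on a class of non-closed relations (Section 4).
- We show that witness functions come for free when the postcondition is the union of a closed and an open set. For $F_\sigma$ postconditions, they exist after any positive increase of the grade (Section 5).
- We show that both results are sharp. The first fails for a conjunction of six weak inequalities and one strict inequality, at every nonnegative grade (below $1$, for DP). The second fails for a $G_\delta$ relation (Section 6).
- We deduce that, in the program logic span-apRHL, measurability never changes the infimum of the valid grades. Once further Borel sampling primitives are allowed, it can change whether the infimum is attained (Section 7).

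Sections 8 and 9 discuss earlier work and a remaining question. Proofs not given in the text appear in full in the appendix.

## 2 Background: Motivation and Technical Challenges

### 2.1 Divergences, Witnesses, and Validity

A *state space* is a locally compact Polish space with its Borel $\sigma$-algebra. Examples are finite products of the Booleans, integers, and reals. We write $\mathcal GX$ for the subprobability measures on $X$, $|\mu|$ for total mass, $\mathbf d_x$ for a Dirac measure, and $p_*\mu$ for a pushforward. The marginals of a measure $\gamma$ on $X\times Y$ are $\gamma_X$ and $\gamma_Y$.

**Definition 2.1.** Let $\mu,\mu'\in\mathcal GX$, and let $h\mu$ be the part of $\mu'$ that is absolutely continuous with respect to $\mu$. For $\varepsilon,\xi\ge0$ and $\alpha,\omega>1$, the *privacy divergences* are

$$
\Delta^{\mathtt{DP}(\varepsilon)}(\mu,\mu')=\int(1-e^\varepsilon h)^+\,d\mu,\qquad
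D^\alpha(\mu\|\mu')=\frac1{\alpha-1}\log\int h^{1-\alpha}\,d\mu,
$$

$$
\Delta^{\mathtt{zCDP}(\xi)}=\sup_{\alpha>1}\frac{D^\alpha-\xi}{\alpha},\qquad
\Delta^{\omega\text{-}\mathtt{tCDP}}=\sup_{1<\alpha<\omega}\frac{D^\alpha}{\alpha}.
$$

We say the last three are of *Rényi type*.

The first divergence equals $\sup_S(\mu(S)-e^\varepsilon\mu'(S))$. (The opposite order of arguments, also in use, amounts to exchanging the two runs.) All four are nonincreasing in $h$, and none increases under a measurable map.

**Definition 2.2.** Let $R\subseteq X\times Y$ be Borel, $\Delta$ a privacy divergence, and $\delta\in\mathbb R$. A *witness of grade $\delta$* for $(\mu,\nu)\in\mathcal GX\times\mathcal GY$ is a pair $(w,w')\in\mathcal GR\times\mathcal GR$ with

$$w_X=\mu,\qquad w'_Y=\nu,\qquad \Delta(w,w')\le\delta .$$

We write $R^{(\Delta,\delta)}$ for the set of pairs that have such a witness.

**Definition 2.3.** Let $\Phi$ be a measurable space, and let $f\colon\Phi\to\mathcal GX$ and $g\colon\Phi\to\mathcal GY$ be measurable. The pair $(f,g)$ is *pointwise valid* at grade $\delta$ if $(f(t),g(t))\in R^{(\Delta,\delta)}$ for all $t\in\Phi$. It is *valid* if some measurable $l\colon\Phi\to\mathcal GR\times\mathcal GR$ gives a witness of grade $\delta$ at every $t$.

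When $\Phi$ is a precondition and $f,g$ run two programs on the two components of its elements, this is validity in the sense of Sato et al. [2019]. For standard Borel $\Phi$, the Jankov–von Neumann theorem gives every pointwise valid pair a universally measurable $l$. The span model requires a Borel one.

### 2.2 Challenge 1: Selecting from Non-Compact Sets

For probability measures and $\varepsilon=\xi=\delta=0$, a witness is just a coupling concentrated on $R$. If $R$ is closed, these couplings form a compact set, and classical selection theorems apply.

Now take $R=\{x<y\}$, with $\mu=\nu$ uniform on $[0,1]$. Small shifts match all but an arbitrarily small amount of mass. No coupling exists, since the means agree. We therefore cannot select approximate solutions and pass to the limit. Instead we build a coupling piece by piece, and show that no piece makes the remainder unsolvable.

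### 2.3 Challenge 2: Keeping the Grade

It is tempting to select witnesses of least divergence. In the same example, witnesses exist at every positive grade (by Corollary 4.9 and Lemma 5.1), but there is no best one. Moreover, zCDP and tCDP impose infinitely many Rényi bounds, which need not leave any uniform slack. We handle all these bounds at once by averaging *square roots* of densities.

## 3 Mathematical Preliminaries

The finite Borel measures on a Polish space form a Polish space under weak convergence. Its Borel $\sigma$-algebra is generated by evaluation at Borel sets, as in the sub-Giry monad. The density $h(x)$ in Definition 2.1 can be chosen jointly Borel in $(\mu,\mu',x)$, by taking limits of ratios along refining finite partitions. In particular, the privacy divergences are Borel functions. We extend measure-valued Borel maps by zero outside their Borel domains.

**Fact 3.1** (Arsenin–Kunugui [Kechris 1995, Theorem 18.18]). *Let $S$ be standard Borel and $Z$ Polish. If $P\subseteq S\times Z$ is Borel with $\sigma$-compact sections $P_s$, then $\{s:P_s\ne\emptyset\}$ is Borel, and on this set some Borel map selects a point of $P_s$.*

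Intersecting the sections with open sets gives two consequences. The supremum of a continuous function over $P_s$ is Borel in $s$. There is also a sequence of Borel selectors whose values are dense in each nonempty $P_s$.

**Fact 3.2** (Duality [Kellerer 1984]). *For probability measures $\mu,\nu$ on Polish spaces $X,Y$ and Borel $R\subseteq X\times Y$,*

$$\sup_{\pi_X=\mu,\ \pi_Y=\nu}\pi(R)=\inf\{\mu(A)+\nu(B): A,B\text{ Borel},\ R\subseteq(A\times Y)\cup(X\times B)\}.$$

Let $N$ be the set of finite sequences of natural numbers. A *tree* is a nonempty prefix-closed subset of $N$, viewed as a point of $2^N$. A *branch* is an infinite sequence whose finite prefixes all lie in the tree. Let $\mathcal C\subseteq\mathbb R$ be the Cantor set.

**Fact 3.3** ([Kechris 1995, §27.A, §35.A]). *Every analytic subset of $\mathcal C$ is a continuous preimage of the set of trees that have a branch. There are two disjoint coanalytic subsets of $\mathcal C$ that no Borel set separates.*

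We call an analytic set *complete* if every analytic subset of $\mathcal C$ is a Borel preimage of it. Such a set is not Borel.

## 4 Selecting Couplings

In this section, $X$ and $Y$ are Polish and $R\subseteq X\times Y$ is $F_\sigma$. We view $R$ as a bipartite graph on $V=X\sqcup Y$.

### 4.1 Flows and Cuts

**Definition 4.1.** An *instance* is a pair $I=(\mu,\nu)$ of finite measures on $X$ and $Y$. On $V$, put $m=\mu+\nu$ and $\mathrm{gap}_I=\nu-\mu$.

- A *flow* is a measure $\gamma$ concentrated on $R$ with $\gamma_X\le\mu$ and $\gamma_Y\le\nu$. Its *residual* is $I-\gamma=(\mu-\gamma_X,\nu-\gamma_Y)$. It is a *coupling* if the residual is zero.
- A *cut* is a Borel set $C\subseteq V$ such that $x\in C$ and $(x,y)\in R$ imply $y\in C$. It is *tight* if $\mathrm{gap}_I(C)=0$.
- We write $\mu\preceq\nu$ if some flow has first marginal $\mu$. We write $\mu\lesssim\nu$ if every cut has nonnegative gap.
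- The instance is *Hall* if $\mu\lesssim\nu$ and $|\mu|=|\nu|$. A flow is *safe* if its residual is Hall.

For a cut $C$, put $\partial C=\{(x,y)\in R:x\notin C,\ y\in C\}$. Every flow satisfies

$$\gamma(\partial C)=\gamma_Y(C)-\gamma_X(C),\qquad \mathrm{gap}_{I-\gamma}(C)=\mathrm{gap}_I(C)-\gamma(\partial C).\tag{1}$$

Thus $\preceq$ implies $\lesssim$, and the marginals of a flow form a Hall instance. Sums of Hall instances are Hall, so any flow below a safe flow is safe.

A pair $(A,B)$ in Fact 3.2 corresponds to the cut $(X\setminus A)\sqcup B$. Hence an instance with $|\mu|=|\nu|$ is Hall exactly when it has flows of mass arbitrarily close to $|\mu|$.

Let $\mathcal A_I$ be the $\sigma$-algebra generated by the tight cuts. For $S\subseteq V$, the instance $I|_S$ restricts both measures to $S$, and $\gamma|_S$ restricts $\gamma$ to pairs with both ends in $S$.

**Lemma 4.2.** *Suppose $\mu\lesssim\nu$.*

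1. *Tight cuts are closed under countable unions and intersections. If cuts $C_k$ have summable gaps, then $\liminf C_k$ and $\limsup C_k$ are tight cuts.*
2. *If $I$ is Hall and $S\in\mathcal A_I$, then $I|_S$ is Hall. Every safe flow $\gamma$ equals $\gamma|_S+\gamma|_{V\setminus S}$, and $\gamma|_S$ is safe for $I|_S$.*

### 4.2 Expanding Instances

**Definition 4.3.** A Hall instance is *expanding* if for every $\kappa>0$ there is $\beta>0$ such that every cut $C$ with $m(C)\ge\kappa$ and $m(V\setminus C)\ge\kappa$ has gap at least $\beta$.

**Lemma 4.4.** *Let $I$ be Hall, with every tight cut $m$-null or $m$-conull. If $R$ contains a Borel rectangle $A\times B$ with $\mu(A),\nu(B)>0$, then $I$ is expanding.*

The next lemma drives the construction. Its constant does not depend on the rate of expansion.

**Lemma 4.5.** *An expanding instance has a safe flow of mass at least $|\mu|/4$.*

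### 4.3 The Selection Procedure

**Definition 4.6.** Let $F\subseteq R$ be closed in $X\times Y$. A Hall instance $I$ is *$F$-tame* if $V$ has a countable partition $W,D_1,D_2,\dots$ in $\mathcal A_I$ such that:

1. each $I|_{D_n}$ is expanding;
2. $I|_W$ has a coupling concentrated on $F$;
3. $\gamma|_W$ is concentrated on $F$ for every safe flow $\gamma$.

Our procedure does not need to find this partition. Starting from a Hall instance, it repeats the following round forever.

> Choose a safe flow $\gamma'$ on $F$ of maximum mass. Choose a safe flow $\gamma''$ on $R\setminus F$ whose mass is at least half the supremum for such flows. Output $(\gamma'+\gamma'')/4$, and continue with its residual.

**Theorem 4.7.** *The choices can be made so that the sum of the outputs is a Borel function of $I$. This sum is a flow, and it is a coupling whenever $I$ is $F$-tame.*

**Proposition 4.8.** *If $R=F\cup U$ with $F$ closed and $U$ open, then every instance that has a coupling is $F$-tame.*

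For privacy we need a one-sided version.

**Corollary 4.9.** *In each of the following cases, there is a Borel map from instances to flows whose value has first marginal $\mu$ whenever the stated condition holds.*

1. *$R$ is the union of a closed and an open set; the condition is $\mu\preceq\nu$.*
2. *$R$ is $F_\sigma$; the condition is that $\mu\lesssim\nu$ and every tight cut is $\mu$-null.*

*In particular, if $\mu\lesssim\nu$ and $\eta>0$, the second case applies to $(e^{-\eta}\mu,\nu)$. The relation $\lesssim$ is Borel.*

## 5 Selecting Witnesses for DP, RDP, zCDP, and tCDP

Now let $X,Y$ be state spaces and let $R$ be $F_\sigma$. Then $R$ and its projections $\operatorname{dom}R$ and $\operatorname{ran}R$ are $\sigma$-compact. We first replace the two witnesses by one flow. For closed relations and fixed marginals, this reduction is the "proportional response" of Chan [2026].

**Lemma 5.1.** *Let $\Delta$ be a privacy divergence.*

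1. *If $(\mu,\nu)\in R^{(\Delta,\delta)}$, then $\mu$ and $\nu$ are concentrated on $\operatorname{dom}R$ and $\operatorname{ran}R$. Moreover, some $h\ge0$ satisfies $h\mu\preceq\nu$ and $\Delta(\mu,h\mu)\le\delta$.*
2. *Let $\mu,\nu$ be subprobability measures concentrated on these sets, and let $\gamma$ be a measure on $R$ with $\gamma_X\ll\mu$ and $\gamma_Y\le\nu$. If $\Delta(\mu,\gamma_X)\le\delta$, then $(\mu,\nu)$ has a witness of grade $\delta$ that is a Borel function of $(\mu,\nu,\gamma)$.*

Next we choose the density. We search only among densities satisfying the closed condition $\lesssim$, but arrive at one satisfying $\preceq$.

**Lemma 5.2.** *Let $\Delta$ be of Rényi type and $\delta\in\mathbb R$. There is a Borel map $(\mu,\nu)\mapsto\mu^\circ$ such that, on $R^{(\Delta,\delta)}$,*

$$\mu^\circ\ll\mu,\qquad\Delta(\mu,\mu^\circ)\le\delta,\qquad\mu^\circ\preceq\nu .$$

**Theorem 5.3 (Witness selection).** *Let $X,Y$ be state spaces, $\Delta$ a privacy divergence, and $\delta\in\mathbb R$. Suppose that either*

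1. *$R$ is the union of a closed and an open set, and $\eta=0$; or*
2. *$R$ is $F_\sigma$, and $\eta>0$.*

*Then a single Borel map $\mathcal GX\times\mathcal GY\to\mathcal GR\times\mathcal GR$ gives a witness of grade $\delta+\eta$ for every pair in $R^{(\Delta,\delta)}$. Consequently, over any measurable space $\Phi$, pointwise validity at grade $\delta$ implies validity at grade $\delta+\eta$.*

*Proof.* Let $(\mu,\nu)\in R^{(\Delta,\delta)}$. In each case we use the matching case of Corollary 4.9.

Suppose $\Delta$ is of Rényi type. Lemma 5.2 and the corollary select a measure $\gamma$ on $R$ with $\gamma_X=e^{-\eta}\mu^\circ$ and $\gamma_Y\le\nu$. Scaling the second argument by $e^{-\eta}$ adds $\eta$ to every $D^\alpha$, so $\Delta(\mu,\gamma_X)\le\delta+\eta$. Apply Lemma 5.1(2).

Suppose $\Delta=\Delta^{\mathtt{DP}(\varepsilon)}$, so that $\delta\ge0$. As in Barthe et al. [2017], add an isolated point $\star$ to $Y$, related to all of $X$. This preserves either hypothesis on $R$. Take a flow showing $h\mu\preceq\nu$ in Lemma 5.1(1), multiply it by $\min(1/h(x),e^\varepsilon)$, and send the remaining measure $(1-e^\varepsilon h)^+\mu$ to $\star$. This shows

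$$\mu\preceq e^\varepsilon\nu+\delta\,\mathbf d_\star .$$

The corollary now selects a flow $\tilde\gamma$ into the right-hand side with first marginal $e^{-\eta}\mu$. Let $\gamma$ be $e^{-\varepsilon}\tilde\gamma$ restricted to $R$. Then $\gamma_Y\le\nu$ and $e^\varepsilon\gamma_X\le\mu$, and

$$\Delta(\mu,\gamma_X)=|\mu|-e^\varepsilon|\gamma|\le(1-e^{-\eta})|\mu|+\delta\le\delta+\eta .$$

Apply Lemma 5.1(2) again. For the last claim, compose the resulting map with $\langle f,g\rangle$. ∎

In the first case $R^{(\Delta,\delta)}$ is Borel, because it is the set of pairs at which the selected value is a witness.

## 6 Relations without Witness Functions

Both counterexamples use the following standard consequence of Fact 3.3.

**Lemma 6.1.** *There is a continuous map $t\mapsto T_t$ from $\mathcal C$ to trees such that every $T_t$ has a branch, but no Borel map selects a branch of each $T_t$.*

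### 6.1 Mixing Weak and Strict Inequalities

On $\mathbb R^7\times\mathbb R^7$, consider

$$R_7=\{(x,y):x_1\le y_1,\ \dots,\ x_6\le y_6,\ x_7<y_7\}.$$

If all seven inequalities were weak, or all were strict, Theorem 5.3(1) would apply.

We encode a tree by giving each node its own uniform random variable. A move at a node strictly increases that variable, and may reset the variables of its ancestors. Both marginals give the variable the same law, so the increase must be undone by a move deeper in the tree.

Let $\Omega=[0,1]^{N\cup\{*\}}$, with product Lebesgue measure $\lambda$. Fix a Borel injection $c\colon\Omega\to(0,1)$ and disjoint open intervals $J_s\subseteq(0,1)$ for $s\in N$. Fix Borel maps $a_s\colon\Omega\to J_s$ such that

$$a_s(u)=a_s(u')\iff u_r=u'_r\text{ for every }r\in N\text{ that is not a prefix of }s.$$

Here $s$ counts as a prefix of itself. These maps exist because every standard Borel space embeds in an interval. Write $\langle z\rangle=(z,-z)$, $\bot=(-2,-2)$, and $\top=(2,2)$. Define *node points* and *hub points* of $\mathbb R^7$:

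$$
\begin{aligned}
p_s(u)&=(\langle a_s(u)\rangle,\ \langle c(u)\rangle,\ \bot,\ u_s), &
p_{\rm hub}(u)&=(\bot,\ \langle c(u)\rangle,\ \langle c(u)\rangle,\ -2),\\
q_s(u)&=(\langle a_s(u)\rangle,\ \top,\ \langle c(u)\rangle,\ u_s), &
q_{\rm hub}(u)&=(\top,\ \langle c(u)\rangle,\ \langle c(u)\rangle,\ 2).
\end{aligned}
$$

We have $\langle z\rangle\le\langle z'\rangle$ coordinatewise only when $z=z'$. So a $p$-point with state $u$ is related to a $q$-point with state $u'$ in exactly two situations:

- **(H)** At least one of them is a hub point, and $u=u'$.
- **(N)** They are $p_s(u)$ and $q_s(u')$ for the same $s$, with $a_s(u)=a_s(u')$ and $u_s<u'_s$.

Fix weights $\theta_s>0$ with $\sum_{s\in N}\theta_s=1$. For a tree $T$, put $\theta_T=\sum_{s\in T}\theta_s$. Let $\rho_0(u)=\theta_\emptyset(u_*-\frac12)$. Define probability measures, Borel in $T$, by

$$
\begin{aligned}
2\mu_T&=\sum_{s\in T}\theta_s\,(p_s)_*\lambda+(p_{\rm hub})_*\big((2-\theta_T+\rho_0)\lambda\big),\\
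2\nu_T&=\sum_{s\in T}\theta_s\,(q_s)_*\lambda+(q_{\rm hub})_*\big((2-\theta_T)\lambda\big).
\end{aligned}
$$

**Proposition 6.2.** *The pair $(\mu_T,\nu_T)$ has a coupling on $R_7$ if and only if $T$ has a branch. A single Borel map takes every such coupling to a branch of $T$.*

**Theorem 6.3.** *Let $\Delta$ be a privacy divergence and $\delta\ge0$, with $\delta<1$ in the case of DP. There are Borel maps $f,g\colon\mathcal C\to\mathcal G\mathbb R^7$ that are pointwise valid for $R_7$ at grade $\delta$, but not valid at that grade. Moreover, $R_7^{(\Delta,\delta)}$ is complete analytic. So is the set of pairs of probability measures that have a coupling on $R_7$.*

### 6.2 An Unbounded Loss

Beyond $F_\sigma$ relations, increasing the grade may not help, even for a kernel that only draws one uniform sample.

**Proposition 6.4.** *For $t\in\mathcal C$, let $f(t)=\mathbf d_t\otimes\mathrm{Unif}[0,1)$. There is a $G_\delta$ relation on $\mathbb R^2$ for which, under every privacy divergence, $(f,f)$ is pointwise valid at grade $0$ and valid at no grade.*

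## 7 Case Study: Validity in Span-apRHL

Assertions of span-apRHL are Boolean combinations of comparisons. We consider the expression formers listed by Sato et al. [2019]: arithmetic, minimum, maximum, Boolean operations, comparisons, and array lookup. We give division by zero a fixed value.

For each value of the discrete variables, such an assertion is a semialgebraic condition on the real variables. It therefore denotes an $F_\sigma$ set.

**Corollary 7.1.** *Fix a privacy divergence.*

1. *For any two programs and any such assertions, the valid grades and the pointwise valid grades have the same infimum.*
2. *The two sets of grades are equal if the postcondition denotes the union of a closed and an open set.*
3. *After adding two Borel sampling primitives, they can differ for the postcondition*
$$\textstyle\bigwedge_{i\le6}\big(x_i\langle1\rangle\le x_i\langle2\rangle\big)\ \wedge\ x_7\langle1\rangle<x_7\langle2\rangle .$$

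*Proof.* The first two claims follow from Theorem 5.3. For the third, extend the maps of Theorem 6.3 to $\mathbb R$ by using their values at a fixed point of $\mathcal C$. Take the commands that sample $x$ from $f(t)$ and from $g(t)$, with precondition $t\langle1\rangle=t\langle2\rangle$. A witness on $R_7$ extends to memories by copying $t$. Conversely, a witness function on memories gives one on $R_7$, by fixing the initial value of $x$ and projecting away $t$. ∎

Consider the rule that accepts a mechanism once witnesses are known to exist for each pair of inputs. By the corollary, this rule is unsound in the span model for general Borel primitives. It becomes sound if we restrict the postcondition as in (2), or if its conclusion adds any $\eta>0$ to the grade.

## 8 Related Works

**Relational liftings for privacy.** The measurability problem for 2-witness liftings was identified by Sato et al. [2019]. Sato and Katsumata [2023, §7.2] return to it when comparing couplings with codensity liftings. These works avoid the problem by carrying witness functions, or by using no witnesses. To our knowledge, the difference between validity and pointwise validity has not been determined before. Our extra vertex for DP comes from the discrete $\star$-liftings of Barthe et al. [2017].

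**Measurable selection of couplings.** Leskelä [2010] treats couplings of kernels on closed relations. Villani [2009, Corollary 5.22] selects optimal transport plans for continuous costs, and Bogachev and Malofeev [2020] do so for lower semicontinuous costs. The indicator of the complement of $R$ is lower semicontinuous only for closed $R$, so these results do not reach open relations.

On the negative side, Toneian [2026] shows that the optimal transport *value* can be non-Borel for a two-valued Borel cost. Proposition 6.4 is an elementary example in the same spirit, and its last step goes back to Blackwell and Ryll-Nardzewski [1963]. Theorem 6.3 has a different cause. For $R_7$ the value $\sup_\pi\pi(R_7)$ is Borel in the marginals, and the complexity lies entirely in its attainment.

**Flows and optimal witnesses.** Our cuts come from the duality theory of Strassen [1965] and Kellerer [1984]. Splitting an instance along tight cuts is a measurable form of the decomposition of Dulmage and Mendelsohn [1958]. Chan [2026], extending Chan and Xue [2025], shows that for a closed relation and fixed marginals, one pair of witnesses is optimal for all data-processing divergences. Optimal witnesses need not exist for our relations, and Lemma 5.2 takes their place.

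## 9 Conclusion and Future Work

The witness function in a span-lifting is a real restriction. It costs nothing for unions of closed and open postconditions, and an arbitrarily small amount for $F_\sigma$ postconditions. That small cost can be unavoidable for a conjunction of coordinate inequalities.

The kernels of Theorem 6.3 encode infinitely many independent samples in one real number. We have not determined whether a counterexample can use only the built-in distributions and assertions of span-apRHL. It would also be interesting to find the least dimension in which a mixed coordinate order fails to have witness functions.

## A Omitted Proofs

### A.1 Selecting Couplings

**Proof of Lemma 4.2.** (1) Cuts are closed under countable unions and intersections, and

$$\mathrm{gap}(C\cup C')+\mathrm{gap}(C\cap C')=\mathrm{gap}(C)+\mathrm{gap}(C').$$

All four terms are nonnegative. By continuity along monotone sequences, the gap of a countable union or intersection is at most the sum of the gaps. This proves the first claim. For the second, apply the bound to $\bigcup_{k\ge n}C_k$ and $\bigcap_{k\ge n}C_k$, and let $n\to\infty$.

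(2) First let $S=C^+\setminus C^-$ for tight cuts $C^-\subseteq C^+$. Then $\mathrm{gap}(S)=0$, and every cut $C$ satisfies

$$\mathrm{gap}(C\cap S)=\mathrm{gap}\big((C\cap C^+)\cup C^-\big)\ge0.$$

The tight cuts form a lattice containing $\emptyset$ and $V$, so finite disjoint unions of such sets $S$ form an algebra. The monotone class theorem extends both properties to $\mathcal A_I$. Hence $I|_S$ is Hall.

If $\gamma$ is safe and $C$ is tight, then $\gamma(\partial C)=0$ by (1). The sets $S$ with $1_S(x)=1_S(y)$ for $\gamma$-almost all $(x,y)$ form a $\sigma$-algebra, which therefore contains $\mathcal A_I$. This gives the splitting of $\gamma$. Tight cuts of $I$ remain tight for $I-\gamma$, so $I|_S-\gamma|_S=(I-\gamma)|_S$ is Hall. ∎

**Proof of Lemma 4.4.** Otherwise there are $\kappa>0$ and cuts $C_k$ with gap at most $2^{-k}$ and $m(C_k),m(V\setminus C_k)\ge\kappa$. Every cut contains $B$ or misses $A$. Pass to a subsequence on which the same alternative holds.

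In the first case, $\liminf C_k$ contains $B$, and its complement has measure at least $\kappa$. In the second, $\limsup C_k$ misses $A$ and has measure at least $\kappa$. By Lemma 4.2(1), either case gives a tight cut that is neither null nor conull. ∎

**Proof of Lemma 4.5.** We may assume $|\mu|=|\nu|=1$. Take $\beta\le1/4$ as in Definition 4.3 for $\kappa=1/8$, and a flow $\gamma$ of mass at least $1-\beta$. By (1), every cut satisfies $\gamma(\partial C)\le\mathrm{gap}(C)+\beta$. Hence

$$\gamma(\partial C)\le2\,\mathrm{gap}(C)\quad\text{if }m(C),\,m(V\setminus C)\ge\tfrac18.\tag{2}$$

Let $K=\{v\in L^\infty(\gamma):0\le v\le1,\ \int v\,d\gamma\ge\frac14\}$. It suffices to find $v\in K$ with $\int_{\partial C}v\,d\gamma\le\mathrm{gap}(C)$ for all cuts, since then $v\gamma$ is safe.

The set $K$ is convex and weak-$*$ compact, so we need only treat finitely many cuts $C_1,\dots,C_n$. By the minimax theorem, it is enough to find, for each probability vector $(z_i)$, some $v\in K$ with

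$$\sum_iz_i\int_{\partial C_i}v\,d\gamma\le\sum_iz_i\,\mathrm{gap}(C_i).\tag{3}$$

Put $\varphi=\sum_iz_i1_{C_i}$. Then $\varphi(x)\le\varphi(y)$ on $R$, so each $L_r=\{\varphi>r\}$ is a cut. Let $a$ be the least value of $\varphi$ with $m(\varphi\le a)\ge\frac18$, and $b$ the greatest with $m(\varphi\ge b)\ge\frac18$. Define

$$v(x,y)=\tfrac12\,1\{\varphi(x)\ge a,\ \varphi(y)\le b\}.$$

Both $m(\varphi<a)$ and $m(\varphi>b)$ are below $\frac18$. So $\int v\,d\gamma\ge\frac12(1-\beta-\frac14)\ge\frac14$.

For $a\le r<b$, inequality (2) applies to $L_r$. The left side of (3) is therefore

$$\int(\varphi(y)-\varphi(x))\,v\,d\gamma\le\frac12\int_a^b\gamma(\partial L_r)\,dr\le\int_0^1\mathrm{gap}(L_r)\,dr,$$

and the last integral is the right side of (3). ∎

**Proof of Theorem 4.7.** *Measurability.* Let $G\subseteq R$ be closed in $X\times Y$. The pairs $(I,\gamma)$ with $\gamma$ a flow on $G$ form a closed set, whose sections are compact by Prokhorov's theorem. By Fact 3.1, the maximum mass of such a flow is Borel in $I$. Exhausting $R$ by closed sets shows that the supremum of all flow masses is Borel. Hence the Hall instances form a Borel set, and safety is a Borel condition on $(I,\gamma)$.

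Fix $I$. The marginals of its flows are dominated by $\mu$ and $\nu$, so their weak convergence implies convergence on every Borel set. To see this, approximate indicators in $L^1$ by bounded continuous functions. Thus the safe flows on $G$ form a compact set, which contains $0$ when $I$ is Hall. Fact 3.1 selects $\gamma'$.

Write $R\setminus F$ as an increasing union of closed sets $G_j$. The safe flows concentrated on some $G_j$ form a $\sigma$-compact set. Restrictions of safe flows are safe, so their masses have the same supremum as those of all safe flows on $R\setminus F$. Fact 3.1 selects $\gamma''$.

The next instance is

$$I'=\tfrac12I+\tfrac14(I-\gamma')+\tfrac14(I-\gamma''),\tag{4}$$

which is Hall. The procedure can therefore continue, and its outputs sum to a flow that is Borel in $I$.

*Progress.* Suppose $I$ is $F$-tame, and let $\pi$ be a coupling of $I|_W$ on $F$. Add to $\pi$ the flows that Lemma 4.5 gives on the sets $D_n$. The sum is safe and has mass at least $|\mu|/4$. Its parts on $F$ and on $R\setminus F$ are safe, so $|\gamma'|+2|\gamma''|\ge|\mu|/4$. The round thus outputs mass at least $|\mu|/32$.

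*Invariance.* We show that $I'$ is $F$-tame with the same partition. Tight cuts stay tight, so the partition lies in $\mathcal A_{I'}$.

1. By (4) and Lemma 4.2(2), each cut has gap in $I'|_{D_n}$ at least half its gap in $I|_{D_n}$. The measure $m$ has only decreased. So $I'|_{D_n}$ is expanding.
2. The flow $\gamma'|_{V\setminus W}+\pi$ is safe and concentrated on $F$. By maximality, $\gamma'|_W$ is a coupling of $I|_W$. Also $\gamma''|_W=0$ by the third tameness condition. Hence $I'|_W=\frac34I|_W$, which has a coupling on $F$.
3. Every safe flow for $I'$ is safe for $I$, so the third condition persists.

After $k$ rounds the remaining mass is at most $(31/32)^k|\mu|$. The sum of the outputs is therefore a coupling. ∎

**Proof of Proposition 4.8.** Let $I$ have a coupling, so that $I$ is Hall. Write $U=\bigcup_nA_n\times B_n$ with open rectangles. By Lemma 4.2(1), there is a tight cut $C_n^+$ of least measure among those containing $B_n$. There is also a tight cut $C_n^-$ of greatest measure among those missing $A_n$. Put $D_n=C_n^+\setminus C_n^-$.

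Every tight cut contains $B_n$ or misses $A_n$. Up to a null set, it therefore contains $C_n^+$ or lies in $C_n^-$. It follows that

$$\text{every set in }\mathcal A_I\text{ contains or misses }D_n,\text{ up to a null set.}\tag{5}$$

If a cut $C$ is tight for $I|_{D_n}$, then $(C\cap C_n^+)\cup C_n^-=C_n^-\sqcup(C\cap D_n)$ is tight for $I$. By (5), $C$ is null or conull in $D_n$.

Call $n$ *active* if $\mu(A_n\cap D_n)>0$ and $\nu(B_n\cap D_n)>0$. For active $n$, Lemma 4.4 shows that $I|_{D_n}$ is expanding. Make the active sets $D_n$ disjoint by removing earlier ones. By (5), each restricted instance either stays the same or becomes zero, and so remains expanding. Let $W$ be the complement of their union.

Let $\gamma$ be safe. A pair $(x,y)\in A_n\times B_n$ has $y\in C_n^+$ and $x\notin C_n^-$. By Lemma 4.2(2), $\gamma$-almost every such pair has both ends in the original set $D_n$. So inactive rectangles carry no mass, and active rectangles carry none inside $W$. Hence $\gamma|_W$ is concentrated on $F$. Applying this to the given coupling yields a coupling of $I|_W$ on $F$. ∎

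**Proof of Corollary 4.9.** Since $V$ is a cut, we may assume $|\mu|\le|\nu|$. Add an isolated point $\star$ to $X$, of mass $|\nu|-|\mu|$, and relate it to all of $Y$. This preserves either hypothesis on $R$. The new cuts are the sets $\{\star\}\cup A\cup Y$ with $A\subseteq X$ Borel, and they have gap $\mu(X\setminus A)$. So the enlarged instance is Hall exactly when $\mu\lesssim\nu$. In particular, $\lesssim$ is Borel.

We run the procedure on the enlarged instance and discard the flow out of $\star$. By Theorem 4.7, it remains to check tameness.

In case (1), a flow with first marginal $\mu$ extends to a coupling by matching $\star$ with the rest of $\nu$. Proposition 4.8 applies.

In case (2), the claim is trivial if $\mu=0$. Otherwise $V$ is not tight, so $\star$ has positive mass. A tight cut without $\star$ is $\mu$-null, hence also $\nu$-null. A tight cut with $\star$ is conull. By Lemma 4.4, applied to $\{\star\}\times Y$, the enlarged instance is expanding. It is therefore tame with $F=W=\emptyset$.

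Finally, if $\mu\lesssim\nu$, each cut $C$ has gap at least $(1-e^{-\eta})\mu(C)$ in $(e^{-\eta}\mu,\nu)$. ∎

### A.2 Selecting Witnesses

**Proof of Lemma 5.1.** (1) Let $(w,w')$ be a witness. The concentration claims are immediate. Choose a $\mu$-conull Borel set $A$ such that $w'_X|_A=h\mu$ is the absolutely continuous part of $w'_X$. Restricting $w'$ to $A\times Y$ shows $h\mu\preceq\nu$. Projecting to $X$ gives $\Delta(\mu,h\mu)=\Delta(\mu,w'_X)\le\delta$.

(2) Fact 3.1 gives Borel sections $j_X\colon\operatorname{dom}R\to R$ and $j_Y\colon\operatorname{ran}R\to R$ of the two projections. Write $\gamma_X=h\mu$, and set

$$w=h(x)^{-1}\gamma+(j_X)_*\big(\mu|_{\{h=0\}}\big),\qquad w'=\gamma+(j_Y)_*(\nu-\gamma_Y).$$

These measures are Borel in $(\mu,\nu,\gamma)$, and they satisfy $w_X=\mu$ and $w'_Y=\nu$. Since $w'\ge\gamma=h(x)\,w$, Definition 2.1 gives $\Delta(w,w')\le\Delta(\mu,h\mu)$. ∎

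**Proof of Lemma 5.2.** Define

$$H=\{\sigma\in L^2(\mu):\sigma\ge0,\ \ \sigma^2\mu\lesssim\nu,\ \ \Delta(\mu,\sigma^2\mu)\le\delta\}.$$

The last two conditions are upper bounds on the integrals $\int_C\sigma^2\,d\mu$ and $\int\sigma^{2-2\alpha}\,d\mu$. Both integrands are convex in $\sigma$. So $H$ is convex, and it is norm closed by Fatou's lemma. The cut $V$ shows that $H$ is bounded. Hence $H$ is weakly compact.

The map $\sigma\mapsto\sigma\mu$ is continuous and injective, so it identifies $H$ with a compact set of finite measures on $X$. Membership in this set is jointly Borel in the measure and $(\mu,\nu)$, because densities, $\Delta$, and $\lesssim$ are Borel. Where $H\neq\emptyset$, Fact 3.1 selects a weakly dense sequence $\sigma_1,\sigma_2,\dots$ in $H$. Put

$$\sigma^\circ=\sum_{j\ge1}2^{-j}\sigma_j\in H,\qquad\mu^\circ=(\sigma^\circ)^2\mu .$$

Now let $(\mu,\nu)\in R^{(\Delta,\delta)}$, and take $h$ from Lemma 5.1(1). Then $\sqrt h\in H$, so $\mu^\circ$ is defined. Only $\mu^\circ\preceq\nu$ remains to be shown.

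Let $Z$ be a tight cut of $(\mu^\circ,\nu)$ of greatest $(\mu^\circ+\nu)$-measure. By Jensen's inequality,

$$\nu(Z)=\int_Z(\sigma^\circ)^2\,d\mu\le\sum_j2^{-j}\int_Z\sigma_j^2\,d\mu\le\nu(Z).$$

Equality forces $\sigma_j=\sigma^\circ$ almost everywhere on $Z$, for every $j$. By weak density, all elements of $H$ agree there. In particular $h\mu|_Z=\mu^\circ|_Z$. Restrict a flow showing $h\mu\preceq\nu$ to $x\in Z$. Since $Z$ is a cut, this gives $\mu^\circ|_Z\preceq\nu|_Z$.

On the complement of $Z$, every cut $C$ satisfies $\mathrm{gap}(C\setminus Z)=\mathrm{gap}(C\cup Z)\ge0$. If equality holds, then $C\setminus Z$ is null by the choice of $Z$. Corollary 4.9(2) gives $\mu^\circ|_{V\setminus Z}\preceq\nu|_{V\setminus Z}$. Add the two flows. ∎

### A.3 The Counterexamples

**Proof of Lemma 6.1.** By Fact 3.3, there are analytic sets $A_0,A_1$ covering $\mathcal C$ whose complements cannot be separated by a Borel set. Choose continuous maps $t\mapsto T^i_t$ such that $T_t^i$ has a branch exactly when $t\in A_i$. Let $T_t$ consist of a root with $T^0_t$ attached at its child $0$ and $T^1_t$ at its child $1$. Every $T_t$ has a branch. Given a Borel choice of branches, the set of $t$ whose branch starts with $0$ would separate the two complements. ∎

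**Proof of Proposition 6.2.** *From a coupling to a branch.* Let $\pi$ be a coupling on $R_7$. Each node or hub point determines its state through $c$, so $\pi$ gives random states $u,u'$. Their laws are $(1+\rho_0/2)\lambda$ and $\lambda$. These laws differ, but each coordinate $s\in N$ is uniform under both.

Let $E_s=\{(x,y):x_1,y_1\in J_s\}$, and put $S(\pi)=\{s:\pi(E_s)>0\}\subseteq T$. Almost surely, either $u=u'$ or the pair is of type (N) and lies in some $E_s$ with $s\in S(\pi)$. Since the laws of $u$ and $u'$ differ, $S(\pi)$ is nonempty.

Suppose $s\in S(\pi)$ has no proper extension in $S(\pi)$. A pair of type (N) at a node $r$ preserves coordinate $s$ unless $s$ is a prefix of $r$. So almost surely $u'_s>u_s$ on $E_s$ and $u'_s=u_s$ elsewhere. This contradicts the equality of their means.

Fix an enumeration of $N$. Take the first element of $S(\pi)$, then its first proper extension in $S(\pi)$, and so on. This defines a branch of $T$ as a Borel function of $\pi$.

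*From a branch to a coupling.* Let $s_0=\emptyset,s_1,\dots$ be the prefixes of a branch. Put $\tau_k=\min(1,\theta_{s_{k+1}}/\theta_{s_k})$. Writing $\rho^\pm$ for positive and negative parts, define

$$\rho_{k+1}(u)=\tau_k\,(2u_{s_k}-1)\,\rho_k^-(u).$$

By induction, $\rho_k$ depends only on the coordinates $*,s_0,\dots,s_{k-1}$, has integral zero, is not almost everywhere zero, and satisfies $|\rho_k|\le\theta_{s_k}/2$.

Let $M_k=\int\rho_k^+d\lambda=\int\rho_k^-d\lambda$. Let $\pi_k$ be $M_k$ times the law of the following pair $(u,u')$.

- Draw the coordinates $*,s_0,\dots,s_{k-1}$ of $u$ and of $u'$ independently, with densities $\rho_k^+/M_k$ and $\rho_k^-/M_k$.
- Draw $u_{s_k}$ uniformly, and put $u'_{s_k}=G^{-1}(u_{s_k})$, where $G(z)=z-\tau_kz(1-z)$.
- Draw all other coordinates independently and uniformly, and share them between $u$ and $u'$.

Almost surely $u'_{s_k}>u_{s_k}$, so $(p_{s_k}(u),q_{s_k}(u'))$ is of type (N). Since $G'(z)=1+\tau_k(2z-1)$, the marginals of $\pi_k$ have $\lambda$-densities

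$$\phi_{s_k}=\rho_k^+,\qquad\psi_{s_k}=\rho_k^-+\rho_{k+1}.$$

Both lie between $0$ and $\theta_{s_k}$. Put $\phi_s=\psi_s=0$ off the branch. As $\rho_k\to0$ uniformly,

$$\sum_s(\phi_s-\psi_s)=\sum_k(\rho_k-\rho_{k+1})=\rho_0.\tag{6}$$

We now couple $2\mu_T$ with $2\nu_T$. Begin with the images of the measures $\pi_k$ under $p_{s_k}\times q_{s_k}$. For each $s\in T$, use pairs of type (H) to send density $\theta_s-\phi_s$ from $p_s$ to $q_{\rm hub}$, and density $\theta_s-\psi_s$ from $p_{\rm hub}$ to $q_s$. This exhausts all node points. The densities left at $p_{\rm hub}$ and $q_{\rm hub}$ are

$$2-2\theta_T+\rho_0+\sum_s\psi_s\qquad\text{and}\qquad2-2\theta_T+\sum_s\phi_s .$$

They are equal by (6), and the second is nonnegative. Match them by pairs of type (H). ∎

**Proof of Theorem 6.3.** We define pairs $(f_T,g_T)$, Borel in $T$, with two properties. Each coupling of $(\mu_T,\nu_T)$ gives a witness of grade $\delta$ for $(f_T,g_T)$. Conversely, each such witness gives a coupling, by a fixed Borel map.

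*Rényi type.* Put $k=e^{-\xi-\delta}$ for zCDP, and $k=e^{-\delta}$ for RDP and tCDP. Let $(f_T,g_T)=(\mu_T,k\nu_T)$. A coupling $\pi$ gives the witness $(\pi,k\pi)$.

Conversely, let $(w,w')$ be a witness. Then $w$ and $w'/k$ are probability measures, and

$$D^\alpha(w\|w'/k)=D^\alpha(w\|w')+\log k .$$

For RDP this is at most $0$. For zCDP and tCDP it is at most $\delta(\alpha-1)$ for all $\alpha>1$ near $1$. The Kullback–Leibler divergence is at most $D^\alpha$, so in each case it vanishes. Thus $w=w'/k$ is a coupling.

*DP.* Let $x^*=(3,\dots,3)$ and $y^*=(4,\dots,4)$. Put

$$f_T=(1-\delta)\mu_T+\delta\,\mathbf d_{x^*},\qquad g_T=(1-\delta)e^{-\varepsilon}\nu_T .$$

A coupling $\pi$ gives the witness $\big((1-\delta)\pi+\delta\,\mathbf d_{(x^*,y^*)},\ (1-\delta)e^{-\varepsilon}\pi\big)$.

Conversely, let $(w,w')$ be a witness, and let $E=\{x=x^*\}$. Then $w(E)=\delta$. Also $w'(E)=0$, because $\nu_T$ is concentrated on $[-2,2]^7$. Applying the DP bound to sets containing $E$ shows that the restriction of $w$ to $E^c$ is at most $e^\varepsilon w'$. Both measures have mass $1-\delta$, so they are equal. Normalizing gives a coupling.

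*Conclusion.* Take $f(t)=f_{T_t}$ and $g(t)=g_{T_t}$, with $T_t$ from Lemma 6.1. By Proposition 6.2, this pair is pointwise valid. A witness function would give a Borel choice of branches, so none exists.

The set $R_7^{(\Delta,\delta)}$ and the set of pairs with a coupling are projections of Borel sets, hence analytic. The Borel maps $T\mapsto(f_T,g_T)$ and $T\mapsto(\mu_T,\nu_T)$ reduce the set of trees with a branch to them. By Fact 3.3, both are complete. ∎

**Proof of Proposition 6.4.** Let $\iota$ be a homeomorphism from $\mathbb N^{\mathbb N}$ onto the irrationals in $(0,1)$. With $T_t$ from Lemma 6.1, put

$$P=\{(t,\iota(b)):t\in\mathcal C,\ b\text{ is a branch of }T_t\}.$$

This set is closed in $\mathcal C\times\iota(\mathbb N^{\mathbb N})$, hence $G_\delta$ in $\mathbb R^2$. Relate $(t,u)$ to $(t',u')$ when $t=t'$ and either $(t,u'-u)$ or $(t,u'-u+1)$ lies in $P$. This relation is $G_\delta$.

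For a branch $b$ of $T_t$, the rotation $u'=u+\iota(b)\bmod1$ couples $f(t)$ with itself. So $(f,f)$ is pointwise valid at grade $0$.

Suppose there were a witness function at some grade. Its first component $w(t)$ is a probability measure on the relation, with first marginal $f(t)$. Under $w(t)$, the sequence $\iota^{-1}(u'-u\bmod1)$ is almost surely a branch of $T_t$. Starting at the root, repeatedly take the least child that this random branch visits with positive probability. This is a Borel choice of branches, contradicting Lemma 6.1. ∎
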